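\documentclass[journal]{IEEEtran}
\def\beginofnote{\indent {\it Note: }}
\def\beginofproof{\indent {\it Proof: }}
\def\endofproof{\hfill\rule{6pt}{6pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Characterization of Binary Linear
Minimum Stopping Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative decoding of a binary linear code on the erasure channel
halts at a stopping set of the parity-check matrix in use, and
the supports of codewords are stopping sets whichever matrix is
chosen. Weber and Abdel-Ghaffar proved that all other stopping
sets can be eliminated if and only if the code is, up to the order
of its positions, a direct sum of repetition codes, a full-code,
and a zero-code. In this paper, we prove their theorem in two
paragraphs, using only the definitions and the existence of a
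systematic generator matrix. The proof also shows that, for a
binary linear code of length $n$ and dimension $k$, the property
is decided by the stopping sets of size at most $n-k+2$.
\end{abstract}

\section{Introduction} \label{intro}

\PARstart{S}{topping} sets describe the failures of iterative
decoding on the binary erasure channel \cite{DPTRU}. The decoder
repeatedly solves a parity-check equation involving a single
erased bit, and the erasures left when no such equation remains
form a stopping set. Redundant equations can remove stopping sets.
Schwartz and Vardy \cite{SV} and Hollmann and Tolhuizen \cite{HT}
studied how many equations are needed to remove small ones. The
support of a codeword, however, can never be removed.

Weber and Abdel-Ghaffar \cite{WA} call a binary linear code {\em
minimum stopping} if it has a parity-check matrix whose only
stopping sets are the supports of codewords. They determined all
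such codes in \cite[Theorem~6]{WA}. (Our numbering and comparisons
refer to the arXiv version of \cite{WA}.) Their proof first shows
that the property is compatible with direct sums (Lemma~3). It
then splits off one repetition code by a block decomposition of a
parity-check matrix, treating separately the codes that meet the
Singleton bound (Lemma~4), and ends with an induction on the
length (Lemma~5). Repetition codes themselves are handled through
their Theorem~5, which rests on two counting lemmas and the
Griesmer bound. We know of no shorter proof in the literature.

In this paper, we prove the same theorem without any of these
steps. The idea is to compare the bitwise OR of two rows of a
systematic generator matrix with their sum. In a minimum stopping
code both are codewords. They have the same information bits, so
they are equal, and so the two rows do not overlap.

The ingredients have precedents. It is well known that a union of
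stopping sets is a stopping set \cite{DPTRU}, and Jiang, Xia, and
Fu \cite[Proposition~2]{JXF} use this fact for unions of codeword
supports. A binary linear code closed under OR is also closed
under componentwise multiplication, and codes closed under
multiplication are known to have a basis with disjoint supports.
Mirandola and Z\'emor \cite[Lemma~2.7]{MZ} prove this over any
field, by induction on the dimension, starting from a word of
minimal support. One direction of the theorem could thus be
assembled from \cite{JXF} and \cite{MZ}. The systematic form,
itself a familiar tool in the theory of componentwise products
(an area surveyed in \cite{R}), lets us dispense with that lemma
and its induction. For the other direction, we use that ``even''
and ``different from one'' mean the same for the numbers $0$, $1$,
and $2$. In \cite{WA} this is applied to small sets of positions,
whereas we apply it to short parity-check equations. Our proof
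does not rely on any result of these papers.

Section~\ref{definition} fixes the notation.
Section~\ref{results} contains the proof, followed by a corollary
and two examples, and Section~\ref{Conc} concludes the paper.

\section{Definitions and Preliminaries} \label{definition}

Throughout, $\cal C$ is a binary linear code of length $n$ and
dimension $k$, where $0\le k\le n$. The {\em support} of a binary
word is the set of positions of its ones, and it determines the
word. A {\em parity-check matrix} $\bf H$ of $\cal C$ is a matrix
whose rows, which may be dependent, span the dual code ${\cal
C}^\perp$. The {\em complete} parity-check matrix ${\bf H}^\star$
has every word of ${\cal C}^\perp$ as a row.

A set ${\cal S}\subseteq\{1,2,\ldots,n\}$ is the support of a
codeword precisely when each row of $\bf H$ has an even number of
ones in $\cal S$. It is a {\em stopping set} for $\bf H$ when no
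row of $\bf H$ has exactly one $1$ in $\cal S$. Hence, supports of
codewords are stopping sets for ${\bf H}^\star$, and stopping sets
for ${\bf H}^\star$ are stopping sets for every $\bf H$.

Let $A_i$, $S^\star_i$, and $S_i$ count, among the sets of size
$i$, the supports of codewords, the stopping sets for ${\bf
H}^\star$, and the stopping sets for $\bf H$, respectively. The
polynomials $A(x)$, $S^\star(x)$, and $S(x)$ with these
coefficients are the {\em weight enumerator}, the {\em optimal
stopping set enumerator}, and the {\em stopping set enumerator} of
$\bf H$. By the inclusions just noted, $A_i\le S^\star_i\le S_i$,
and $S^\star_i=A_i$ holds if and only if every stopping set of
size $i$ for ${\bf H}^\star$ is the support of a codeword. In
particular, $\cal C$ is minimum stopping if and only if
$S^\star(x)=A(x)$.

Two codes are {\em equivalent} if they differ by a permutation of
the positions. Equivalent codes have the same $A(x)$ and the same
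$S^\star(x)$. By Gaussian elimination, every code is equivalent to
one with a {\em systematic} generator matrix $({\bf I}_k\,|\,{\bf
P})$, where ${\bf I}_k$ is the identity matrix. In such a code, a
codeword is determined by its first $k$ bits.

Finally, we adopt the following notation from \cite{WA}. Among the
codes of length $m$, the repetition code ${\cal R}_m$ consists of
the two constant words, the full-code ${\cal F}_m$ of all words,
and the zero-code ${\cal Z}_m$ of the zero word alone. The direct
sum ${\cal C}_1\oplus{\cal C}_2$ consists of the words $({\bf
c}_1,{\bf c}_2)$ with ${\bf c}_1\in{\cal C}_1$ and ${\bf
c}_2\in{\cal C}_2$.

\section{Stopping Set Results} \label{results}

\begin{theorem}[Weber and Abdel-Ghaffar] \label{main}
For a binary linear code $\cal C$ of length $n$, we have
$S^\star(x)=A(x)$ if and only if $\cal C$ is equivalent to a code
\begin{equation} \label{form}
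{\cal R}_{n_1}\oplus\cdots\oplus{\cal R}_{n_u}\oplus
{\cal F}_{n_F}\oplus{\cal Z}_{n_Z}
\end{equation}
with $n_1,\ldots,n_u\ge 2$ and $n_1+\cdots+n_u+n_F+n_Z=n$.
\end{theorem}

\beginofnote Each of $u$, $n_F$, and $n_Z$ may be zero, and the
corresponding summands are then omitted.

\beginofproof
For the ``if''-part, let $\cal C$ be the code (\ref{form}). It is
defined by the equations $c_j+c_{j+1}=0$, for neighboring
positions within a repetition code, and $c_j=0$, for the positions
of the zero-code. Each of these equations is a row of ${\bf
H}^\star$ and involves at most two positions. A stopping set $\cal
S$ for ${\bf H}^\star$ cannot contain exactly one of these
positions, so it contains zero or two. Hence, the word with
support $\cal S$ satisfies all the equations and is a codeword.

For the ``only if''-part, let $S^\star(x)=A(x)$. We may assume
that $\cal C$ has a systematic generator matrix. Take two distinct
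rows $\bf g$ and ${\bf g}'$ of this matrix, and let $\bf v$ be
their bitwise OR. If a row of ${\bf H}^\star$ has a one in the
support of $\bf v$, then it has a one in the support of $\bf g$ or
of ${\bf g}'$, and, by orthogonality, a second one in that same
support. So the support of $\bf v$ is a stopping set for ${\bf
H}^\star$, and therefore $\bf v$ is a codeword. Now $\bf v$ and
${\bf g}+{\bf g}'$ differ exactly where $\bf g$ and ${\bf g}'$
both have a one, which happens in none of the first $k$ positions.
Since both are codewords, they are equal. Thus, the rows of the
generator matrix have pairwise disjoint supports. Grouping the
positions by these supports gives (\ref{form}): each row of weight
at least two generates a repetition code, the rows of weight one
generate ${\cal F}_{n_F}$, and the positions outside all supports
form ${\cal Z}_{n_Z}$.
\endofproof

The proof uses few equations in one direction and only small
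stopping sets in the other. This gives some additional
information.

\begin{corollary} \label{cor}
Let $\cal C$ be a binary linear $[n,k]$ code.

(i) If $\cal C$ is minimum stopping, then $S(x)=A(x)$ for some
parity-check matrix with only $n-k$ rows.

(ii) If $S^\star_i=A_i$ for all $i\le\min\{n,n-k+2\}$, then $\cal
C$ is minimum stopping.
\end{corollary}

\beginofproof
The ``if''-part above uses only the equations listed there. They
define the code, and their number is
$\sum_{j=1}^u(n_j-1)+n_Z=n-u-n_F=n-k$. This proves (i). The ``only
if''-part applies the hypothesis only to the supports of the words
$\bf v$. Such a word has two ones in the first $k$ positions, so
its weight is at most $n-k+2$. Hence, the hypothesis of (ii)
already yields (\ref{form}), and Theorem~\ref{main} applies.
\endofproof

\begin{example}
The $[8,4,4]$ Reed-Muller code is equivalent to the code generated
by
\[
\left(\begin{array}{cccc|cccc}
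1&0&0&0&0&1&1&1\\
0&1&0&0&1&0&1&1\\
0&0&1&0&1&1&0&1\\
0&0&0&1&1&1&1&0
\end{array}\right).
\]
The OR of the first two rows is $(11001111)$, while the codeword
with the same information bits is $(11001100)$. Hence,
$\{1,2,5,6,7,8\}$ is a stopping set for every parity-check matrix
without being the support of a codeword. This agrees with
\cite[Table~I]{WA}, where $S^\star(x)$ and $A(x)$ first differ in
the coefficient of $x^6$.
\end{example}

\begin{example}
For no $n>k\ge 2$ can the number $n-k+2$ in Corollary~\ref{cor} be
lowered. Define $\cal C$ by the equations $c_1+c_2+c_j=0$ for
$k<j\le n$, and let $\cal S$ be a stopping set for ${\bf
H}^\star$. Since $c_j+c_{j'}=0$ is a parity-check equation
whenever $k<j<j'\le n$, the set $\cal S$ contains all or none of
the last $n-k$ positions. Each defining equation therefore
involves the same number of positions of $\cal S$, namely $0$,
$2$, or $3$. In the first two cases, $\cal S$ is the support of a
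codeword. In the third, $\cal S$ contains $\{1,2,k+1,\ldots,n\}$.
Hence, $S^\star_i=A_i$ for all $i\le n-k+1$. Nevertheless, $\cal
C$ is not minimum stopping, because the first two rows of its
systematic generator matrix both have a one in position $n$.
\end{example}

\section{Conclusion} \label{Conc}

In this paper, we gave a direct proof of Weber and Abdel-Ghaffar's
characterization of the binary linear codes with
$S^\star(x)=A(x)$. Such a code contains the OR of any two rows of
a systematic generator matrix, which forces these rows to have
disjoint supports. Conversely, a code generated by words with
disjoint supports is defined by equations on at most two
positions, and for these the stopping set condition is the parity
condition.

\end{document}
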